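# The Limit Law of Regret under the $1/N$ Bonus, and Classical Inference without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Oh (2026) bound every quantile of the regret of the bandit algorithm that adds the bonus $c/N$ to each empirical mean. We ask what the distribution of this regret actually is. With $A$ arms, horizon $T$, and the minimax scaling $c\asymp\sqrt{T/A}$, we find all of its limit laws as $T/A\to\infty$. For fixed $A$, the limiting allocation has a closed-form density. For $A\to\infty$, the limiting regret is an explicit function of independent exponential variables.

The allocation stays random in the limit, which normally invalidates classical inference. Here, two classical procedures survive. The two-sample $z$-test and the one-way analysis of variance have asymptotically exact level, uniformly over instances, once part of the final streak of pulls is discarded. With many arms, the unmodified two-sided Wald interval has asymptotically exact coverage for all but the top few arms, although the Wald statistic need not be asymptotically normal. Among smooth bonuses, only $c/N$ satisfies the identity behind this coverage.

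**Keywords:** distributional regret, multi-armed bandit, diffusion limit, adaptive inference

## 1 Introduction

The regret of a multi-armed bandit (MAB) algorithm is a random variable, and recent work shows that its expectation can be a poor summary. Algorithms that are optimal in expectation can have heavy regret tails (Fan and Glynn, 2025). A bonus that decays like $1/N$ in the number of pulls gives light tails (Simchi-Levi et al., 2023). Lee and Oh (2026) prove that this bonus achieves regret $\mathcal O(\sqrt{AT}\log(e/\delta))$ with probability $1-\delta$, for all $\delta$ at once.

Such bounds do not determine the distribution. The difficult instances have gaps of order $\sqrt{A/T}$, and at this scale the known limit laws are typically either degenerate or given implicitly by stochastic differential equations.

The same instances are difficult for statistical inference. Classical tests on bandit data are usually justified by *stability*, meaning that each pull count is asymptotically deterministic (Lai and Wei, 1982). An algorithm with minimax regret cannot be stable on all instances (Chen and Lu, 2026).

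In this work, we show that the $1/N$ bonus is exactly solvable at this scale, and that the solution permits classical inference without stability.

**Main Contribution.** We study the bandit version of the algorithm `EQO+` of Lee and Oh (2026), with bonus $c/N$ and no modification.

- For any fixed number of arms and arbitrary gaps, we give the limit law of the allocation and the regret in closed form (Theorem 1). We also give the limit law of the regret when the number of arms grows (Theorem 2).
- We show that the usual $z$ and $\chi^2$ tests for equality of means are asymptotically exact after a simple trimming of one arm's data (Theorem 3). This already holds with two arms.
- With many arms, we show that ordinary two-sided Wald intervals have asymptotically exact coverage for all but the top few arms, with no trimming (Theorem 4).
- We prove that the identity underlying this coverage characterizes the $1/N$ bonus (Theorem 5).

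### 1.1 Related Works

**Limit Laws of Bandit Algorithms.** Fan and Glynn (2021) and Kuang and Wager (2024) describe Thompson sampling and related rules by stochastic differential equations. Kalvit and Zeevi (2021) show that the allocation of UCB has a deterministic limit. To our knowledge, Theorem 1 is the first closed-form, non-degenerate limit law for the regret of a minimax optimal algorithm.

**Inference from Bandit Data.** Stability holds for UCB (Khamaru and Zhang, 2024) and for regularized mirror descent (Halder et al., 2026). Both have regret guarantees that exceed the minimax rate by logarithmic factors. Praharaj and Khamaru (2025) show that MOSS and related minimax algorithms are unstable. Chen and Lu (2026) show that minimax regret forces pull counts to fluctuate at order $T$ on some instances. Another approach reweights or batches the data (Zhang et al., 2020; Hadad et al., 2021). Our results use the ordinary statistics and keep the minimax rate.

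**Comparison with Lee and Oh (2025, 2026).** Their quasi-optimism analysis bounds how far the index of the best arm can fall below its mean. It is non-asymptotic and extends to reinforcement learning. Our results are asymptotic and concern MAB only, but they identify the whole distribution on each instance.

**Classical Tools.** The description of an index policy through running minima comes from the theory of Gittins indices (Mandelbaum, 1987; Kaspi and Mandelbaum, 1995). We use the path decomposition of Williams (1974), and two $\chi^2$ identities for inverse Gaussian variables due to Tweedie (1957) and Shuster (1968). Those identities concern independent passage times to a fixed boundary. The new point is that they persist when arms compete for a common horizon, so that the boundary depends on all the data. Theorem 5 is in the spirit of the characterizations of exact saddlepoint approximations by Daniels (1980) and Blæsild and Jensen (1985).

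## 2 Preliminaries

### 2.1 Multi-Armed Bandits

There are $A\ge2$ independent arms and $T\ge A$ rounds. Arm $a$ gives i.i.d. rewards with mean $r(a)$. Let $r^*=\max_a r(a)$ and $\mathrm{gap}(a)=r^*-r(a)$. After round $T$, arm $a$ has pull count $N(a)$, sample mean $\hat r(a)$, and sample variance $\hat\sigma_a^2$.

The regret, and the *distributional regret* of Lee and Oh (2026), are
$$\mathrm{Reg}(T)=\sum_a \mathrm{gap}(a)N(a),\qquad \mathrm{Reg}(T,\delta)=\inf\{x:\mathbb P(\mathrm{Reg}(T)>x)\le\delta\}.$$

### 2.2 Definitions and Notations

We write $m=T/A$ for the average number of pulls and $d_a^m=\sqrt m\,\mathrm{gap}(a)$ for the rescaled gap. The standard normal density and distribution function are $\phi$ and $\Phi$. Convergence in distribution is denoted by $\Rightarrow$.

## 3 Assumptions

**Assumption 1 (Rewards).** There are a compact interval $\Theta$, a continuous function $v:\Theta\to(0,\infty)$, and a constant $\kappa$ such that every arm has mean $r(a)\in\Theta$, variance $v(r(a))$, and fourth central moment at most $\kappa$.

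This covers Gaussian rewards with a common variance. It also covers Bernoulli, Poisson, and exponential rewards with means away from the boundary. The agent need not know $\Theta$, $v$, or $\kappa$. All uniform statements refer to this class of instances.

**Definition 1 (Regular sequence).** Label the arms in order of increasing gap. A sequence of instances and horizons with $m\to\infty$ is *regular* if the following hold.

1. $v(r^*)$ converges to some $\sigma^2$.
2. For each $a$, $d_a^m$ converges to some $d_a\in[0,\infty]$.
3. Either $A$ is fixed, or $A\to\infty$ and the empirical distribution of $(d_a^m)_{a\le A}$ converges weakly to a law $\nu$ on $[0,\infty]$.

An arm is *near* if its rescaled gap has a finite limit, and *far* if it tends to infinity.

Every sequence with $m\to\infty$ has a regular subsequence. Regular sequences therefore exhibit all possible limit laws.

## 4 Algorithm: `EQO+`

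Fix $\gamma>0$ and let $c=\gamma\sqrt{T/A}$. The *index* of an arm after $N$ pulls is its sample mean plus $c/N$. An unpulled arm has index $+\infty$. In each round the algorithm pulls an arm with the largest index, breaking ties by a fixed order.

For sub-Gaussian rewards, this algorithm has expected regret $\mathcal O(\sqrt{AT})$ (Lee and Oh, 2026, Section 6.1). Along a regular sequence we write
$$\lambda=2\gamma/\sigma^2 .$$

One of our results uses the following operation, applied after the run.

**Definition 2 (Trimmed sample).** Let $\tilde N(a)\le N(a)$ be the last pull count at which the index of arm $a$ took its smallest value. Let $\tilde r(a)$ be the mean of the first $\tilde N(a)$ rewards of that arm.

Trimming affects only the arm pulled in round $T$, and removes only observations from its final streak of consecutive pulls (Lemma 2).

## 5 Main Results

Section 5.1 gives the limit laws of the regret, and Section 5.2 gives the results on inference. Section 5.3 works out two standard instances.

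### 5.1 Limit Laws of Regret

First let $A$ be fixed, and let $1,\dots,k$ be the near arms. For $k\ge2$ and positive $n_1,\dots,n_k$ with sum $A$, put $\mu_a=\gamma/n_a-d_a$. For $j\le k$, define
$$\bar\mu_j=\frac{\sum_{a\ne j}n_a\mu_a}{A-n_j},\qquad q_j=\sum_{a\ne j}n_a(\mu_a-\bar\mu_j)^2,\qquad w_j=\mu_j-\bar\mu_j,\qquad s_j^2=\frac{\sigma^2}{n_j}+\frac{\sigma^2}{A-n_j}.$$
Here and in (1), sums and products run over near arms.

**Theorem 1.** *Along a regular sequence with $A$ fixed, $(N(a)/m)_{a\le k}$ converges in distribution to a vector $n$ with sum $A$, and*
$$\frac{\mathrm{Reg}(T)}{\sqrt{AT}}\Rightarrow\frac1A\Big(\gamma(A-k)+\sum_{a\le k}d_an_a\Big).$$
*If $k\ge2$, then $(n_1,\dots,n_{k-1})$ has density*
$$p(n)=\frac{\lambda\gamma^{k-1}}{(2\pi\sigma^2)^{k/2-1}}\sum_{j=1}^k\frac{\prod_{a\ne j}n_a^{-3/2}}{\sqrt{A-n_j}}\exp\Big(-\frac{q_j}{2\sigma^2}-\lambda w_j+\frac{\lambda^2s_j^2}{2}\Big)\,\Phi\Big(\frac{w_j}{s_j}-\lambda s_j\Big).\tag{1}$$
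*For every $\delta\in(0,1)$, $\mathrm{Reg}(T,\delta)/\sqrt{AT}$ converges to the upper $\delta$-quantile of the limit.*

**Discussion of Theorem 1.** Each far arm costs $c(1+o_{\mathbb P}(1))$, whatever its gap. All remaining randomness comes from the near arms. The $j$-th term of (1) corresponds to the event that arm $j$ makes the final streak. Since the limit has a density, the algorithm is unstable whenever two arms are near.

Now let $A\to\infty$, and put $d_\infty=\lim_a d_a$. Define
$$\psi(x)=\int\frac{\gamma}{g-x}\,\nu(\mathrm dg)\quad(x<d_\infty),\qquad x_0=\sup\{x<d_\infty:\psi(x)<1\}.$$
Let $E_1,E_2,\dots$ be independent standard exponential variables, and let $Y=\inf_a(d_a+E_a/\lambda)$. When $Y<d_\infty$, the infimum is almost surely attained by a unique arm $J$.

**Theorem 2.** *Along a regular sequence with $A\to\infty$,*
$$\frac{\mathrm{Reg}(T)}{\sqrt{AT}}\Rightarrow\begin{cases}\gamma+\psi(Y)\,Y+(1-\psi(Y))\,d_J&\text{if }Y<x_0,\\ \gamma+x_0&\text{if }Y\ge x_0.\end{cases}$$

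**Discussion of Theorem 2.** The algorithm lowers all indices together. When they have reached $r^*-x/\sqrt m$, an arm with rescaled gap $g>x$ has received about $m\gamma/(g-x)$ pulls on average. A fraction $\psi(x)$ of the horizon has then been used. The descent ends at $x_0$, unless it first reaches a value below which the index of arm $J$ never falls. In that case, arm $J$ takes the remaining rounds.

### 5.2 Classical Inference without Stability

For arms $a\ne b$ and a set $G$ of at least two arms, consider the usual statistics on the trimmed samples:
$$Z_{ab}=\frac{\tilde r(a)-\tilde r(b)}{\sqrt{\hat\sigma_a^2/\tilde N(a)+\hat\sigma_b^2/\tilde N(b)}},\qquad Q_G=\min_{x\in\mathbb R}\sum_{a\in G}\frac{\tilde N(a)(\tilde r(a)-x)^2}{\hat\sigma_a^2}.$$

**Theorem 3.** *Fix $A$ and let $T\to\infty$. The other arms may have arbitrary means.*

1. *Uniformly over instances with $r(a)=r(b)$, the distribution function of $Z_{ab}$ converges uniformly to $\Phi$.*
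2. *Uniformly over instances in which the arms of $G$ have equal means, the distribution function of $Q_G$ converges uniformly to that of $\chi^2_{|G|-1}$.*
3. *For every $x$, $\ \limsup_{T\to\infty}\ \sup_{r(a)\le r(b)}\mathbb P(Z_{ab}\ge x)\le1-\Phi(x)$.*

**Discussion of Theorem 3.** An experimenter can run a minimax optimal algorithm and then test for a difference, or for its sign, with the usual tables. Trimming cannot be omitted: with two tied arms, the untrimmed statistic has a non-normal limit for every $\gamma$ (Remark 1).

The cost of trimming is moderate. When all arms are tied and $\gamma=\sigma$, the limiting ratio of discarded to retained observations has mean $1/(2A)$. When $a$ is optimal and $\sqrt T\,\mathrm{gap}(b)\to\infty$, the power tends to one, and trimming does not change $Z_{ab}$ to first order (Remark 2).

The next result uses all the data. Let
$$Z_a=\sqrt{N(a)}\,\frac{\hat r(a)-r(a)}{\hat\sigma_a},\qquad \mathrm{rank}(a)=|\{b:r(b)\ge r(a)\}|.$$

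**Theorem 4.** *For every $\varepsilon>0$ there is $k_0$ such that, for every instance with $T/A\ge k_0$ and every arm with $\mathrm{rank}(a)\ge k_0$,*
$$\sup_{x\ge0}\big|\mathbb P(|Z_a|\le x)-(2\Phi(x)-1)\big|\le\varepsilon .$$
*If $T/A$ and $\mathrm{rank}(a)$ tend to infinity while $d_a^m$ stays bounded, then every limit law of $Z_a$ is a mixture, over $\theta\in[0,\infty)$, of the densities*
$$\phi(z)\Big(1-\frac{z}{\sqrt{z^2+4\gamma\theta/\sigma^2}}\Big).\tag{2}$$

**Discussion of Theorem 4.** Each density (2) puts more than half of its mass on the negative axis, so the central limit theorem fails. However, the correction to $\phi$ is an odd function, and it cancels on every symmetric interval. The intervals $\hat r(a)\pm1.96\,\hat\sigma_a/\sqrt{N(a)}$ thus miss too often on one side and too rarely on the other, in exactly compensating amounts.

Fewer than $k_0$ arms are excluded. Hence the expected fraction of the $A$ intervals that miss tends to the nominal level, uniformly over instances, as $A$ and $T/A$ grow. Tied arms count toward the rank, so no arm is excluded when many arms tie for the best mean.

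In the limit behind Theorem 4, an arm is sampled until its index falls to a level $\theta$ above its mean. The next theorem considers this one-armed problem for a general rescaled bonus $\beta$, with the noise normalized to unit variance.

**Theorem 5.** *Let $\beta$ be a smooth bijection of $(0,\infty)$ with $\beta'<0$ and $\sqrt u\,\beta(u)\to\infty$ as $u\to0$. For a standard Brownian motion $B$ and $\theta>0$, let*
$$\tau_\theta=\inf\{u>0:B(u)/u+\beta(u)\le\theta\},$$
*and assume $\tau_\theta>0$ almost surely. Then $B(\tau_\theta)^2/\tau_\theta\sim\chi_1^2$ for every $\theta>0$ if and only if $\beta(u)=\gamma/u$ for some $\gamma>0$.*

For example, the identity fails for $\beta(u)=u^{-p}$ with $p>1/2$ and $p\ne1$, and for the MOSS-type bonus $\sqrt{\log(1+1/u)/u}$.

### 5.3 Corollaries for Specific Instances

Both corollaries follow by substitution into Theorems 1 and 2.

**Corollary 1 (Two arms).** *If $A=2$ and $d_2=d<\infty$, then $\mathrm{Reg}(T)/\sqrt{2T}\Rightarrow dn_2/2$. With $n_1=2-n_2$ and $s^2=\sigma^2(1/n_1+1/n_2)$, the density of $n_2$ on $(0,2)$ is*
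$$\lambda\gamma\left[\frac{e^{\lambda(2\gamma/n_2-d)}}{n_2^2}\,\Phi\Big(\frac{d-\gamma/n_1-3\gamma/n_2}{s}\Big)+\frac{e^{\lambda(2\gamma/n_1+d)}}{n_1^2}\,\Phi\Big(\frac{-d-\gamma/n_2-3\gamma/n_1}{s}\Big)\right].$$

**Corollary 2 (One good arm among many).** *Suppose $A\to\infty$ and all arms but one share a rescaled gap that tends to $d\in(0,\infty)$. Then, for every $\delta\in(0,1)$,*
$$\frac{\mathrm{Reg}(T,\delta)}{\sqrt{AT}}\to\frac{\gamma d}{\max\{\gamma,\ d-\lambda^{-1}\log(1/\delta)\}}.$$

## 6 Proof Sketch

After rescaling, the index of a near arm becomes $I_a(u)=-d_a+(\gamma+\sigma B_a(u))/u$, where $B_a$ is a Brownian motion. The algorithm keeps the running minima of the indices equal. At the horizon, all arms but one have just reached a common level $\Lambda$. The remaining arm is partway through an excursion above $\Lambda$.

The bonus $\gamma/u$ makes both pieces explicit. Reaching a level means that $B_a$ hits a straight line, so the passage time has an inverse Gaussian density $f_a$. In the time variable $1/u$, the index is a Brownian motion with constant drift, so the law of its minimum is also known. Integrating out $\Lambda$ gives (1).

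For Theorem 3, we show that $\Lambda$ and the trimmed counts have joint density
$$\prod_{a\le k}f_a(\tilde n_a;\ell)\;\sum_{j\le k}\tilde n_j\,K\Big(A-\sum_{a\le k}\tilde n_a;\ \ell+d_j\Big),\tag{3}$$
where $K$ is an explicit kernel. The sum is the entire effect of the competition between arms. Since it is linear in the weights $\tilde n_j$, it depends on a group of tied arms only through their total count. Given this total, the tied counts behave like independent inverse Gaussian variables conditioned on their sum, and Tweedie's identity applies.

For Theorem 4, we show that deleting one arm of high rank does not move the limiting level. The level is then independent of that arm's rewards, and Shuster's identity applies.

## 7 Conclusion

We determined the limit laws of the regret under the $1/N$ bonus, and showed that classical tests and intervals can be asymptotically exact at the minimax regret rate. Our results give no rates of convergence. They also do not give exact intervals for the top few arms or for a nonzero gap. Whether a time-varying $c$, or the reinforcement learning version of `EQO+`, has a similar exact solution remains open.

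## Appendix A. Additional Definitions and Notations

Draw the rewards $R_{a,1},R_{a,2},\dots$ of each arm in advance. On the grid $u\in\{1/m,2/m,\dots\}$, define
$$\xi_a^m(u)=\frac1{\sqrt m}\sum_{i\le mu}(R_{a,i}-r(a)),\qquad I_a^m(u)=-d_a^m+\frac{\gamma+\xi_a^m(u)}u .$$
The index after $mu$ pulls equals $r^*+I_a^m(u)/\sqrt m$. Let $\tau_a^m(\ell)$ be the first grid point with $I_a^m(u)\le\ell$, or $\infty$ if there is none. Put
$$n_a^m=N(a)/m,\qquad \tilde n_a^m=\tilde N(a)/m,\qquad \Lambda^m=\max_b I_b^m(\tilde n_b^m).$$
We call $\Lambda^m$ the *level*. Note that $\sum_an_a^m=A$ and $\mathrm{Reg}(T)/\sqrt{AT}=A^{-1}\sum_ad_a^mn_a^m$.

For near arms, take independent standard Brownian motions $B_a$ and define
$$I_a(u)=-d_a+\frac{\gamma+\sigma B_a(u)}u,\qquad L_a(n)=\inf_{0<u\le n}I_a(u),$$
$$\tau_a(\ell)=\inf\{u:I_a(u)\le\ell\},\qquad\tau_a^+(\ell)=\inf\{u:I_a(u)<\ell\}.$$
Set $I_a(\infty)=-d_a$. For finite $n$, we have $L_a(n)=\ell$ exactly when $\tau_a(\ell)\le n\le\tau_a^+(\ell)$. A nonempty interval $(\tau_a(\ell),\tau_a^+(\ell))$ is a *plateau* at level $\ell$.

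Finally, for $u,t>0$, let
$$f_a(u;\ell)=\frac{\gamma}{\sigma\sqrt{2\pi u^3}}\exp\Big(-\frac{((\ell+d_a)u-\gamma)^2}{2\sigma^2u}\Big),\qquad K(t;\theta)=\int_0^\infty\frac{2y}{\sigma^3\sqrt{2\pi t^3}}\exp\Big(-\frac{(\theta t+y)^2}{2\sigma^2t}\Big)\mathrm dy .$$

## Appendix B. General Properties of `EQO+`

### B.1 One Brownian Arm

We use the following result of Williams (1974). A Brownian motion with drift $\gamma>0$ and variance $\sigma^2$ attains its overall minimum at a unique time. The depth of the minimum below the starting point is exponential with rate $\lambda=2\gamma/\sigma^2$. Given depth $h$, the time of the minimum is distributed as the time that a Brownian motion with drift $-\gamma$ needs to descend by $h$. Thus depth and time have joint density
$$\frac{\lambda h}{\sigma\sqrt{2\pi z^3}}\exp\Big(-\frac{(h+\gamma z)^2}{2\sigma^2z}\Big),\qquad h,z>0.\tag{4}$$

**Lemma 1.** *Fix a near arm $a$, and write $\theta=\ell+d_a$.*

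1. *For fixed $\ell$, $\tau_a(\ell)=\tau_a^+(\ell)$ almost surely, and this time has density $f_a(\cdot;\ell)$ on $(0,\infty)$. It is finite almost surely if $\theta\ge0$, and has mean $\gamma/\theta$ if $\theta>0$.*
2. *For fixed $n\in(0,\infty]$, $I_a(n)-L_a(n)$ is exponential with rate $\lambda$ and independent of $I_a(n)$. The minimizer $\alpha_a(n)$ of $I_a$ on $(0,n]$ is almost surely unique.*
3. *For $n<\infty$, the pair $(\alpha_a(n),L_a(n))$ has density $uf_a(u;\ell)K(n-u;\theta)$ at $(u,\ell)$.*
4. *If $\theta\ge0$ and $\tau=\tau_a(\ell)$, then $B_a(\tau)/\sqrt\tau$ has density (2).*

*Proof.* The time $\tau_a(\ell)$ is the first time $\theta u-\sigma B_a(u)$ reaches $\gamma$. Part 1 consists of the standard facts about this passage time.

By time inversion, $z\mapsto I_a(1/z)$ is a Brownian motion with drift $\gamma$ and variance $\sigma^2$. Its Markov property at $z=1/n$ and Williams' result give part 2.

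For part 3, multiply (4) by the normal density of $I_a(n)$. With $t=n-u$, substitute
$$I_a(n)=\ell+y/n,\qquad h=y/n,\qquad z=1/u-1/n=t/(un).$$
The Jacobian is $1/(nu^2)$. The exponents combine through the identity
$$\frac{(\theta n+y-\gamma)^2}{n}+\frac{(yu+\gamma t)^2}{unt}=\frac{(\theta u-\gamma)^2}u+\frac{(\theta t+y)^2}t .$$
The density of $(u,\ell,y)$ is therefore $uf_a(u;\ell)$ times the integrand of $K(t;\theta)$. Integrate over $y$.

For part 4, the statistic equals $z=(\theta\tau-\gamma)/(\sigma\sqrt\tau)$, which increases with $\tau$. Changing variables in $f_a$ gives the density
$$\phi(z)\,\frac{2\gamma}{\theta\tau+\gamma}=\phi(z)\Big(1-\frac{\theta\tau-\gamma}{\theta\tau+\gamma}\Big).$$
Since $(\theta\tau+\gamma)^2/\tau=\sigma^2z^2+4\gamma\theta$, this is (2). ∎

### B.2 The Discrete Algorithm

**Lemma 2.** *Whenever $\ell'<\Lambda^m\le\ell$, every arm satisfies*
$$\tau_a^m(\ell)\le\tilde n_a^m\le n_a^m\le\tau_a^m(\ell').$$
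*Moreover, trimming removes only observations from the final streak.*

*Proof.* When arm $a$ was pulled from a count $u<n_a^m$, its index was at least the current index of every arm $b$. That index is at least $I_b^m(\tilde n_b^m)$. Hence $I_a^m(u)\ge\Lambda^m$ for all $u<n_a^m$, whereas $I_a^m(\tilde n_a^m)\le\Lambda^m$. This proves the inequalities.

A streak of arm $a$ ends when its index is at most that of some other arm $b$. The index of $b$ was at most that of $a$ throughout the streak. By induction over streaks, each arm is at its running minimum whenever the algorithm leaves it. ∎

In the next lemma, the arm $a$ may vary along the sequence.

**Lemma 3.** *Let $m\to\infty$.*

1. *Fix $\ell$, and suppose $\theta=\ell+d_a^m>0$. For all large $m$, depending only on $\ell$, $\gamma$, and $\Theta$,*
$$\mathbb P(\theta\tau_a^m(\ell)>w)\le768\kappa/(\theta w)^2\qquad\text{for all }w\ge4\gamma.$$
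2. *The levels $\Lambda^m$ are tight.*
3. *For a far arm and fixed $\ell$, each of $d_a^m\tau_a^m(\ell)$, $d_a^m\tilde n_a^m$, and $d_a^mn_a^m$ tends to $\gamma$ in probability.*
4. *The standardized sample means of finitely many far arms, trimmed or not, converge to independent standard normal variables.*

*Proof.* The time $\tau_a^m(\ell)$ is the first grid point with $\gamma+\xi_a^m(u)\le\theta u$. The values $\theta u$ are spaced by $\theta/m$, which tends to zero uniformly in $a$ because the gaps are bounded.

For part 1, take $m$ so large that $\theta/m\le2\gamma$, and let $u$ be the largest grid point with $\theta u\le w$. The event implies $\xi_a^m(u)>\theta u-\gamma\ge w/4$. Apply Markov's inequality with $\mathbb E\,\xi_a^m(u)^4\le3\kappa u^2\le3\kappa w^2/\theta^2$.

For part 2, let $x\ge1$. By Lemma 2, $\Lambda^m>x$ implies $A\le\sum_a\tau_a^m(x)$. Part 1 gives $\mathbb E\,\tau_a^m(x)\le C/x$ for large $m$, with $C$ depending only on $\gamma$ and $\kappa$. Thus $\limsup\mathbb P(\Lambda^m>x)\le C/x$.

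In the other direction, $\Lambda^m\ge\inf_uI_1^m(u)$ for an optimal arm $1$. Kolmogorov's inequality shows that $I_1^m\ge0$ on $(0,\eta]$ with probability $1-\mathcal O(\eta)$. Larger $u$ are controlled by the Hájek–Rényi inequality,
$$\mathbb P\Big(\sup_{u\ge\eta}|\xi_a^m(u)|/u>x\Big)\le\frac{2\max v}{\eta x^2}.\tag{5}$$

For part 3, Kolmogorov's inequality gives $\max_{u\le2\gamma/\theta}|\xi_a^m(u)|\to0$ in probability, since $\theta\to\infty$. Hence $\theta\tau_a^m(\ell)\to\gamma$. Lemma 2 and part 2 transfer this to the counts.

For part 4, both counts are asymptotic to the deterministic number $m\gamma/d_a^m$, which tends to infinity. By Kolmogorov's inequality, replacing a count by this number changes the standardized mean by $o_{\mathbb P}(1)$. Apply Lyapunov's central limit theorem. ∎

### B.3 Passing to the Limit

For a near arm, $v(r(a))\to\sigma^2$. Donsker's theorem and (5) show that $\xi_a^m$, linearly interpolated, converges in distribution to $\sigma B_a$ in the norm $\sup_u|\xi(u)|/(1+u)$.

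By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and couple the runs so that these convergences hold almost surely. We may also arrange that $\Lambda^m$ converges almost surely to some $\Lambda$, and likewise for any countable family of tight quantities. We use this coupling below. When the limit law does not depend on the subsequence, the original sequence converges.

Under the coupling, $I_a^m\to I_a$ uniformly on $[\eta,\infty)$ for each $\eta>0$, and the indices are uniformly large near $u=0$. This has three consequences for each near arm.

- **(P1)** For every rational $\ell$, $\tau_a^m(\ell)\to\tau_a(\ell)$ almost surely, by Lemma 1(1).
- **(P2)** All limit points of $n_a^m$ and $\tilde n_a^m$ lie in $[\tau_a(\Lambda),\tau_a^+(\Lambda)]$, by Lemma 2 and (P1).
- **(P3)** $\Lambda\ge L_a(\infty)=-d_a-E_a/\lambda$, where the $E_a$ are independent standard exponential variables by Lemma 1(2).

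By (P2) and Lemma 3(3), the pull count of any arm tends to infinity in probability. The Hájek–Rényi inequality for the centered rewards and their squares then gives $\hat\sigma_a^2/v(r(a))\to1$. We may therefore use the true variances in all statistics.

## Appendix C. Proof of Regret Theorems in Section 5.1

### C.1 Proof of Theorem 1

**Lemma 4.** *Let $k\ge2$ and let $d_1,\dots,d_k$ be finite. Almost surely, the equations*
$$L_1(n_1)=\dots=L_k(n_k)=\Lambda,\qquad n_1+\dots+n_k=A\tag{6}$$
*have a unique solution, and $\tilde n_a:=\tau_a(\Lambda)$ is the unique minimizer of $I_a$ on $(0,n_a]$. The vector $n$ has density (1). The pair $(\Lambda,\tilde n)$ has density (3) on $\{\sum_a\tilde n_a<A\}$.*

*Proof.* **Step 1: Uniqueness.** Two solutions must have the same level, since a lower level would make every $n_a$ larger.

Let $\mathcal E_j$ be the event that, for some $\ell$, no arm other than $j$ has a plateau at level $\ell$, and
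$$A-\sum_{a\ne j}\tau_a(\ell)\in(\tau_j(\ell),\tau_j^+(\ell)).$$
On $\mathcal E_j$, system (6) has a unique solution, with $\Lambda=\ell$ and $n_a=\tau_a(\ell)$ for $a\ne j$. The events $\mathcal E_j$ are disjoint.

The claim about minimizers is immediate for $a\ne j$. For arm $j$, apply Lemma 1(2) at a rational time in $(n_j,\tau_j^+(\ell))$.

**Step 2: The law on $\mathcal E_j$.** Condition on $B_j$. This arm has countably many plateaus. At the level $\ell$ of each one, the other arms almost surely have no plateau, and their passage times are independent with densities $f_a(\cdot;\ell)$.

Sum over the plateaus. By Lemma 1(2), almost every time $n_j$ lies in exactly one plateau, whose level is $L_j(n_j)$. Therefore, for any nonnegative measurable $\varphi$,
$$\mathbb E[\varphi(\Lambda,n,B_j);\mathcal E_j]=\int\mathbb E\Big[\varphi(L_j(n_j),n,B_j)\prod_{a\ne j}f_a(n_a;L_j(n_j))\Big]\mathrm dn .\tag{7}$$
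The integral is over the simplex $\sum_an_a=A$, with respect to Lebesgue measure on any $k-1$ coordinates.

**Step 3: The events exhaust the probability.** Let $g_j(\cdot;n_j)$ be the density of $L_j(n_j)$. By Lemma 1(2), it is continuous and bounded by $\lambda$. For each $j$,
$$F(\ell_1,\dots,\ell_k):=\mathbb P\Big(\sum_a\tau_a(\ell_a)\le A\Big)=\int\mathbb P(L_j(n_j)\le\ell_j)\prod_{a\ne j}f_a(n_a;\ell_a)\,\mathrm dn .$$
Each $f_a$ is continuous, and bounded for $u\le A$ and bounded $\ell$. Thus $F$ is continuously differentiable, with
$$\partial_jF=\int g_j(\ell_j;n_j)\prod_{a\ne j}f_a(n_a;\ell_a)\,\mathrm dn.$$
By (7), $\mathbb P(\mathcal E_j)=\int\partial_jF(\ell,\dots,\ell)\,\mathrm d\ell$. Since $F(\ell,\dots,\ell)$ increases from $0$ to $1$, the chain rule gives $\sum_j\mathbb P(\mathcal E_j)=1$.

**Step 4: The densities.** Insert Lemma 1(3) into (7). Since $n_j-\tilde n_j=A-\sum_a\tilde n_a$, summing over $j$ gives (3).

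For (1), let $h_a$ be the normal density with mean $\mu_a$ and variance $\sigma^2/n_a$. Then $f_a(n_a;\ell)=\gamma n_a^{-2}h_a(\ell)$. Completing the square gives
$$\prod_{a\ne j}f_a(n_a;\ell)=\frac{\gamma^{k-1}\prod_{a\ne j}n_a^{-3/2}}{(2\pi\sigma^2)^{k/2-1}\sqrt{A-n_j}}\;e^{-q_j/(2\sigma^2)}\;\bar h_j(\ell),$$
where $\bar h_j$ is the normal density with mean $\bar\mu_j$ and variance $\sigma^2/(A-n_j)$.

By Lemma 1(2), $\mathbb E\,\bar h_j(L_j(n_j))$ is the density at zero of $U-E/\lambda$, where $U\sim\mathcal N(w_j,s_j^2)$ and $E$ is an independent standard exponential variable. This density equals
$$\lambda\,\mathbb E[e^{-\lambda U};U>0]=\lambda e^{-\lambda w_j+\lambda^2s_j^2/2}\,\Phi(w_j/s_j-\lambda s_j).$$
Summing over $j$ gives (1). ∎

*Proof of Theorem 1.* By Lemma 3(3), each far arm has $n_a^m\to0$ and $d_a^mn_a^m\to\gamma$. If $k=1$, this proves the claim.

If $k\ge2$, then by (P2) every limit point of the near counts solves (6). Lemma 4 identifies the limit and its law. Any limit point $u$ of $\tilde n_a^m$ satisfies $0<u\le n_a$ and $I_a(u)\le\Lambda$, so we also obtain
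$$\tilde n_a^m\to\tilde n_a,\qquad I_a^m(\tilde n_a^m)\to\Lambda.\tag{8}$$

The density (1) is positive on the open simplex. Hence the support of the limiting regret is an interval or a point, and its quantile function is continuous. Convergence of the quantiles follows. ∎

### C.2 Proof of Theorem 2

**Step 1: A law of large numbers.** Fix $x<y$ with $\nu(\{y\})=0$. For arms with $d_a^m>y$, the variables $(d_a^m-x)\tau_a^m(-x)$ are independent. They are uniformly integrable by Lemma 3(1).

Their means tend to $\gamma$ uniformly. Indeed, any sequence of such arms has a near or a far subsequence. Along a near one, use Donsker's theorem and Lemma 1(1). Along a far one, use Lemma 3(3). The weak law of large numbers now gives, in probability,
$$\frac1A\sum_{a:\,d_a^m>y}(d_a^m-x)\tau_a^m(-x)\to\gamma\,\nu((y,\infty]),\qquad\frac1A\sum_{a:\,d_a^m>y}\tau_a^m(-x)\to\int_{(y,\infty]}\frac{\gamma\,\nu(\mathrm dg)}{g-x}.\tag{9}$$
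Include these limits in the coupling, for $x$ and $y$ in a countable dense set of non-atoms of $\nu$.

Put $X=-\Lambda$ and take $y>X$ in this set. Apply Lemma 2 with values of $x$ on both sides of $X$, and let them tend to $X$. This shows that (9) also holds with $x$ replaced by $X$ and $\tau_a^m(-x)$ replaced by $n_a^m$.

**Step 2: Constraints on $X$.** By (P3), $X\le Y$. Also, $Y\le d_\infty$ almost surely.

For $x<X$, Lemma 2 and (9) with $x<y<d_\infty$ give $\psi(x)\le1$. The function $\psi$ is strictly increasing or identically zero, so $X\le x_0$. The same bound shows that $\nu(\{X\})=0$. Since $\nu$ is supported on $[d_\infty,\infty]$, we have $\nu((X,\infty])=1$.

**Step 3: The regret.** Write
$$\frac{\mathrm{Reg}(T)}{\sqrt{AT}}=X+\frac1A\sum_a(d_a^m-X)\,n_a^m .$$
Fix $\varepsilon>0$ and $y\in(X,X+\varepsilon)$, and split the arms into three groups.

- Arms with $d_a^m>y$ contribute $\gamma\nu((y,\infty])$ in the limit. This tends to $\gamma$ as $\varepsilon\to0$.
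- Arms with $X-\varepsilon\le d_a^m\le y$ contribute at most $\varepsilon$ in absolute value.
- The remaining arms are near, and their number is bounded because $X-\varepsilon<d_\infty$.

By (P2), a near arm has bounded $n_a^m$ whenever $d_a+E_a/\lambda>X$. There are now two cases.

Suppose $X=Y<d_\infty$. Then $Y<x_0$ almost surely, because each $d_a+E_a/\lambda$ has a continuous law. For small $\varepsilon$, only finitely many arms have $d_a^m\le y$, and all of them except $J$ have bounded rescaled counts. By Step 1, $n_J^m/A\to1-\psi(Y)$. The normalized regret thus tends to $\gamma+Y+(1-\psi(Y))(d_J-Y)$, as claimed.

Otherwise, almost surely $d_a+E_a/\lambda>X$ for every near arm, and the normalized regret tends to $\gamma+X$. If $X<x_0$, then for small $\varepsilon$ the finitely many arms with $d_a^m\le y$ would use a vanishing fraction of the horizon. Step 1 would give $\psi(X)=1$, contradicting $X<x_0$. Hence $X=x_0\le Y$, as claimed. ∎

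## Appendix D. Proof of Inference Theorems in Section 5.2

### D.1 Proof of Theorem 3

It suffices to prove the claims along regular sequences, since any sequence violating uniformity has a regular subsequence. Tied arms are either all far or all near. If they are far, parts 1 and 2 follow from Lemma 3(3) and 3(4).

**Tied near arms.** By (8), $\sqrt m(\tilde r(a)-r^*)\to\Lambda-\gamma/\tilde n_a$. Write $\eta=\gamma/\sigma$, $g=|G|$, and $S=\sum_{a\in G}\tilde n_a$. Then
$$Q_G\Rightarrow\eta^2D,\qquad D:=\sum_{a\in G}\frac1{\tilde n_a}-\frac{g^2}S,\qquad Z_{ab}\Rightarrow\eta\,\frac{1/\tilde n_b-1/\tilde n_a}{\sqrt{1/\tilde n_a+1/\tilde n_b}}.\tag{10}$$

The arms of $G$ share the same $d_a$, so the sum in (3) depends on their counts only through $S$. Condition on $\Lambda$, $S$, and the trimmed counts outside $G$. By the form of $f_a$, the conditional density of $(\tilde n_a)_{a\in G}$ is proportional to
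$$\prod_{a\in G}\tilde n_a^{-3/2}\,e^{-\eta^2D/2}.\tag{11}$$

The passage time of a standard Brownian motion to height $\eta$ has density $\eta(2\pi u^3)^{-1/2}e^{-\eta^2/(2u)}$. A sum of $g$ independent copies is distributed as the passage time to $g\eta$. Therefore the integral of (11) over the simplex with sum $S$ equals
$$(2\pi)^{(g-1)/2}\,g\,S^{-3/2}\,\eta^{1-g}.$$
This holds for every $\eta>0$. Replacing $\eta$ by $\eta\sqrt{1+2t}$ and taking the ratio gives
$$\mathbb E\,e^{-t\eta^2D}=(1+2t)^{-(g-1)/2}\qquad(t\ge0).$$
This is Tweedie's identity, and it proves part 2. For $G=\{a,b\}$, the limit of $Z_{ab}$ is symmetric by (11), and its square is $\eta^2D\sim\chi_1^2$. This proves part 1.

**The one-sided null.** Suppose $r(a)\le r(b)$, and first let $a$ be far. Subtracting $r(a)-r(b)$ from the numerator can only increase $Z_{ab}$. The resulting statistic is asymptotically standard normal by Lemma 3. If $b$ is near, its contribution vanishes, because $\tilde N(a)/\tilde N(b)\to0$ and its standardized mean is tight.

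Now let both arms be near, with $d_a>d_b$. Keep the Brownian motions, lower $d_a$ to $d_b$, and denote the new solution of (6) by $(\Lambda',n')$. This raises $I_a$ by a positive constant.

If $\Lambda'<\Lambda$, every count would increase, which is impossible. Hence $\tilde n_b'=\tau_b(\Lambda')\le\tilde n_b$.

If $n_a'<n_a$, then $\Lambda'>\Lambda$, so every other count would also decrease. This is impossible too. Hence $n_a'\ge n_a$. The minimizer of $I_a$ on $(0,n]$ is nondecreasing in $n$ and does not depend on $d_a$, so $\tilde n_a'\ge\tilde n_a$.

The function $(y-x)/\sqrt{x+y}$ is increasing in $y>0$ and decreasing in $x>0$. By (10), the limit of $Z_{ab}$ is therefore at most its value in the tied system, which is standard normal. This proves part 3. ∎

**Remark 1 (Trimming is needed).** Let $A=2$ and $d_1=d_2=0$. Put $w=\gamma/n_1-\gamma/n_2$, $s^2=\sigma^2(1/n_1+1/n_2)$, and $U=I_1(n_1)-I_2(n_2)$. The untrimmed statistic converges to $(U-w)/s$. By (7), the pair $(n_1,U)$ has density
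$$\lambda\gamma e^{-\lambda|U|}\big(n_2^{-2}\mathbf 1_{U>0}+n_1^{-2}\mathbf 1_{U<0}\big)\,s^{-1}\phi\big((U-w)/s\big).$$
By dominated convergence, the density of the limiting statistic is continuous at zero. Changing variables from $n_1$ to $w$, its value there is
$$\phi(0)\int_{\mathbb R}\lambda e^{-\lambda|w|}\,\frac{\min(n_1^{-2},n_2^{-2})}{n_1^{-2}+n_2^{-2}}\,\mathrm dw<\phi(0).$$

**Remark 2 (Cost of trimming).** Suppose all arms are tied. Integrating (3) over the split of $S$ gives the density of Lemma 1(3) with $n=A$ and with $A\gamma$ in place of $\gamma$. Thus $1/S-1/A$ is distributed as the time of the minimum of a Brownian motion with drift $A\gamma$. By Williams' result its mean is $\sigma^2/(2A^2\gamma^2)$. Hence $\mathbb E[(A-S)/S]=\sigma^2/(2A\gamma^2)$.

If instead $a$ is near and $b$ is far, Lemma 3 gives $Z_{ab}\sim\sqrt{c\,\mathrm{gap}(b)/v(r(b))}\to\infty$ in probability, with or without trimming.

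### D.2 Proof of Theorem 4

Consider any sequence in which $m$ and the rank of the target arm tend to infinity. If the arm is far along a subsequence, Lemma 3(4) applies there. It remains to treat the case where its rescaled gap tends to some $d<\infty$.

Call the target arm $0$. Label the other arms with at least its mean by $1,2,\dots$. Passing to a subsequence, we may assume that $d_b^m\to d_b\in[0,d]$ for each $b\ge1$.

Run the algorithm for $T$ rounds without arm $0$, using the same $c$, rewards, and rescaling. Denote its counts by $\bar n_b^m$ and its level by $\bar\Lambda^m$. Ties are broken by a fixed order, so the pulls of the other arms in the original run form an initial segment of this run. Hence
$$\bar n_b^m\ge n_b^m,\qquad\sum_{b\ne0}(\bar n_b^m-n_b^m)=n_0^m,\qquad\inf_uI_1^m(u)\le\bar\Lambda^m\le\Lambda^m.\tag{12}$$
Thus $\bar\Lambda^m$ is tight, and we may assume that it converges to some $\bar\Lambda\le\Lambda$. This limit is independent of $B_0$.

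Applying (P3) to the second run gives $\bar\Lambda\ge\sup_{b\ge1}(-d_b-E_b/\lambda)\ge-d$ almost surely. By (P2) and Lemma 1(1),
$$\limsup n_0^m\le\tau_0^+(-d)<\infty.\tag{13}$$

We claim that $\bar\Lambda=\Lambda$. For rationals $x<y$, consider the independent events
$$\{\tau_b(y)\le1,\ \tau_b(x)>2\},\qquad b\ge1.$$
Their probabilities are a positive continuous function of $d_b\in[0,d]$, so almost surely infinitely many of them occur. If $\bar\Lambda<x<y<\Lambda$, then Lemma 2 and (P1) give $\liminf(\bar n_b^m-n_b^m)\ge1$ for each such $b$. By (12), $n_0^m\to\infty$, which contradicts (13). The claim follows.

Therefore $\Lambda$ is independent of $B_0$, and $\theta=\Lambda+d\ge0$. By Lemma 1(1) and (P2), $n_0^m\to\tau:=\tau_0(\Lambda)$, so $Z_0\Rightarrow B_0(\tau)/\sqrt\tau$. Given $\Lambda$, this variable has density (2) by Lemma 1(4).

The values of (2) at $z$ and $-z$ add up to $2\phi(z)$. Hence $|Z_0|$ converges to the absolute value of a standard normal variable. Every sequence has a subsequence with this limit, which proves the uniform statement. ∎

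### D.3 Proof of Theorem 5

Sufficiency follows from Lemma 1(4). We prove necessity.

The process $W(u)=\theta u-B(u)$ is a Brownian motion with drift $\theta$. The time $\tau_\theta$ is the first time that $W(u)\ge u\beta(u)$, and this stopping rule does not depend on $\theta$. It is finite almost surely because $\beta(u)\to0$ as $u\to\infty$.

Put $x=\beta(\tau_\theta)=W(\tau_\theta)/\tau_\theta$, and define
$$V(x)=\frac1{\beta^{-1}(x)},\qquad\zeta_\theta(x)=\frac{x-\theta}{\sqrt{V(x)}}.$$
Then $B(\tau_\theta)/\sqrt{\tau_\theta}=-\zeta_\theta(x)$. At the stopping time, the likelihood ratio of drift $\theta$ to drift $1$ is $\exp(\zeta_1(x)^2/2-\zeta_\theta(x)^2/2)$. Hence the law of $x$ is $e^{-\zeta_\theta(x)^2/2}\rho(\mathrm dx)$, for a locally finite measure $\rho$ that does not depend on $\theta$. The $\chi_1^2$ hypothesis becomes
$$\rho\{x:|\zeta_\theta(x)|\le z\}=2z/\sqrt{2\pi}\qquad\text{for all }\theta,z>0.\tag{14}$$

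The function $|\zeta_\theta|$ tends to infinity at both ends of $(0,\infty)$. It vanishes only at $\theta$, where $\zeta_\theta'>0$. For small $z$, the set in (14) is therefore an interval $[x(-z),x(z)]$, where
$$x(z)=\theta+z\sqrt{V(x(z))}.$$

Letting $z\to0$ in (14) shows that $\rho$ has symmetric derivative $(2\pi V(\theta))^{-1/2}$ at every $\theta>0$. A locally finite measure with a finite symmetric derivative everywhere is absolutely continuous. Thus $\rho$ has density $(2\pi V)^{-1/2}$.

Let $H$ be an antiderivative of $V^{-1/2}$. Equation (14) now reads $H(x(z))-H(x(-z))=2z$. On the other hand, Lagrange's expansion gives
$$H(x(z))=H(\theta)+z+\frac{z^2}2\big(\sqrt V\big)'(\theta)+\frac{z^3}6V''(\theta)+\mathcal O(z^4).$$
Comparing the cubic terms yields $V''(\theta)=0$ for every $\theta>0$. Since $V$ is positive and $V(0+)=0$, we have $V(x)=x/\gamma$ for some $\gamma>0$. Equivalently, $\beta(u)=\gamma/u$. ∎
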